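\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\one}{{\bf 1}}
\newcommand{\define}{\stackrel{\triangle}{=}}

\title{Sharp lower bounds on outage error probability over convex regions in Bayesian vector parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a class of lower bounds is derived on the probability that a vector estimation error leaves a prescribed region. The bounds are based on weighted multiple hypothesis tests, and the periodic bound of Routtenberg and Tabrikian is a limiting case. For Gaussian posteriors, periodic bounds are exact only for Voronoi cells. It is shown that the new class is exact for every convex body in every dimension, with a weight obtained from a Monge-Amp\`ere equation. This yields the main result. Consider a nonlinear signal in Gaussian noise with a Gaussian prior, and let the total Fisher information be everywhere at most $J$. Then no estimator places its error in a convex set with higher probability than the best translate of ${\cal N}(0,J^{-1})$ does. The inequality holds at every signal-to-noise ratio, has no remainder term, and is attained by linear signals. It extends to feedback and nonlinear tracking and, up to a universal factor in $J$, to arbitrary models whose likelihood ratios satisfy Gaussian moment bounds. Examples show that convexity cannot be dropped, and that the distribution of the score function does not suffice to obtain the result.
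\end{abstract}

\section{Introduction}
\label{sec:intro}
Performance limits in Bayesian estimation are usually stated for the mean-square-error (MSE). The main tools are the Bayesian Cram\'er-Rao bound (BCRB) \cite{van}, the Weiss-Weinstein bound \cite{WW}, and the Ziv-Zakai lower bound (ZZLB) \cite{ZZ,Bell,JDC}.

Many specifications concern probabilities instead. A position error has to lie in a disc, or an entire track has to remain inside its gates. Such outage probabilities are commonly predicted by treating the error as Gaussian, with covariance equal to the inverse information matrix (see e.g. \cite{Torrieri}). The theorems of H\'ajek and Le Cam (see \cite[Ch. 8]{vdV}) show that this prediction cannot be beaten asymptotically. At a finite signal-to-noise ratio (SNR) the error is not Gaussian, and a lower bound on its covariance gives no lower bound on its outage probability.

For a scalar parameter, the outage error probability is bounded by Kotel'nikov's inequality \cite{Kotel} and by the integrand of the ZZLB. Routtenberg and Tabrikian \cite{RT,RT12} introduced a class of outage bounds indexed by periodic functions, and proved that its best member is exact for unimodal posteriors. The vector ZZLB \cite{Bell,JDC} treats one linear functional of the error at a time, that is, regions which are slabs. Fano-type inequalities \cite{CGZ} allow general regions, but do not give the exact value in the linear Gaussian model. Recently, Pathak and Zhivotovskiy \cite{PZ} considered centered random vectors whose translates have at most quadratic Kullback-Leibler divergence. They proved that the expected supremum of any family of linear functionals is at least a universal constant times its Gaussian counterpart. That result concerns expectations rather than probabilities.

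In this paper, the periodic function of \cite{RT} is replaced by a weight on a continuum of hypotheses. For every convex body, a weight is constructed for which the resulting bound is exact under a Gaussian posterior. Weighted tests in Gaussian noise can only become harder when the signals move closer together. These two facts give
\begin{equation}
\label{headline}
\Pr\left(\theta-\hat\theta\in K\right)\;\leq\;\sup_{t}\Pr\left(Z_J\in K+t\right),\qquad Z_J\sim{\cal N}(0,J^{-1}),
\end{equation}
for every estimator and every convex set $K$, whenever the noise and the prior are Gaussian and $J$ is a uniform upper bound on the total Fisher information. In many delay, Doppler, frequency and array models the Fisher information is constant, and then the customary Gaussian prediction is itself a rigorous bound at every SNR. For slabs, (\ref{headline}) follows from the arguments of \cite{Kotel,Bell}. To the best of our knowledge, it was not known for general convex regions, even in the plane. A version for non-Gaussian models is also proved, with $J$ multiplied by a universal constant.

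The proofs rely on three existing tools: the theory of moment measures \cite{BB,CEK,Klartag}, a Slepian-type comparison inequality \cite{Mourtada,CS}, and, for the non-Gaussian result only, the majorizing measure theorem \cite{Talagrand}. The new step is the use of a moment measure to reduce estimation to detection without any loss.

Section \ref{sec:problem} fixes the notation. The class of bounds is introduced in Section \ref{sec:class}, and its exact member is constructed in Section \ref{sec:tight}. Section \ref{sec:closed} contains the main result and its consequences for distortion measures. Section \ref{sec:prop} discusses properties of the bounds, including the non-Gaussian extension. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:conc}, and the longer proofs are given in the appendices.

\section{Problem statement}
\label{sec:problem}
A random vector $\theta\in\R^d$ is estimated from an observation $\xvec$. The joint probability density function (pdf) $f(\xvec,\theta)$ is assumed to be continuous in $\theta$. It is taken with respect to Lebesgue measure in $\theta$ and any $\sigma$-finite measure in $\xvec$. For a Borel set $K\subset\R^d$, the $K$-outage error probability of an estimator $\hat\theta(\xvec)$ is
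\[
P_K(\hat\theta)\define\Pr\left(\theta-\hat\theta\notin K\right).
\]
The $h$-outage error probability of \cite{RT} corresponds to $d=1$ and $K=[-\frac h2,\frac h2]$.

A {\em convex body} is a nonempty, bounded, open, convex set. The Euclidean norm is $|v|$, and $|v|_J^2=v^TJv$. The standard normal pdf, in any dimension, is denoted by $\phi$. For $J\succ0$, $\phi_J$ is the pdf of $Z_J\sim{\cal N}(0,J^{-1})$ and
\begin{equation}
\label{Gamma}
\Gamma_J(K)\define\sup_{t\in\R^d}\int_{K+t}\phi_J(z)\ud z .
\end{equation}
If the posterior is Gaussian with covariance $J^{-1}$, the minimum $K$-outage error probability is $1-\Gamma_J(K)$. If $K$ is convex and $K=-K$, then $\Gamma_J(K)=\Pr(Z_J\in K)$ by Anderson's inequality \cite{Anderson}.

The basic model of interest is
\begin{equation}
\label{basic}
\xvec=s(\theta)+{\bf n},\qquad \theta\sim{\cal N}(\mu,J_P^{-1}),\qquad {\bf n}\sim{\cal N}(0,I),
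\end{equation}
where $\theta$ and ${\bf n}$ are independent and
\begin{equation}
\label{lip}
|s(\theta)-s(\theta')|\leq|\theta-\theta'|_{J_D},\qquad\forall\theta,\theta'\in\R^d .
\end{equation}
For smooth $s$, condition (\ref{lip}) states that the Fisher information matrix satisfies $J_F(\theta)\preceq J_D$ for all $\theta$. No identifiability is assumed, and the posterior may have many modes.

\section{A general class of lower bounds on $K$-outage error probability}
\label{sec:class}
\subsection{Derivation of the class}
For a weight $w:\R^d\to[0,\infty)$ and a continuous function $q\geq0$, let
\[
\Psi_w(q)\define\int_{\R^d}\sup_{a\in\R^d}w(a)\,q(y-a)\ud y .
\]
The supremum may be restricted to a countable set that does not depend on $q$, obtained from a countable dense subset of the graph of $w$. Hence all such suprema below are measurable, and are increasing limits of finite maxima. The functional $\Psi_w$ is invariant under translations of $q$.

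The weight $w$ is called {\em admissible} for $K$ if
\begin{equation}
\label{adm}
\int_Kq(z)\ud z\leq\Psi_w(q)\qquad\text{for every continuous }q\geq0 .
\end{equation}
It is then admissible for every translate of $K$ as well.

\begin{theorem}
\label{th:class}
If $w$ is admissible for $K$, then every estimator satisfies
\begin{equation}
\label{Bw}
P_K(\hat\theta)\geq B_w\define1-\iint\sup_{a}w(a)\,f(\xvec,y-a)\ud y\ud\xvec .
\end{equation}
\end{theorem}
{\em Proof:} Apply (\ref{adm}) to $q(z)=f(\xvec,\hat\theta(\xvec)+z)$. By translation invariance, $\Psi_w(q)=\Psi_w(f(\xvec,\cdot))$. Integration over $\xvec$ gives (\ref{Bw}). \hfill$\blacksquare$

The integral in (\ref{Bw}) is the optimal weighted probability of correct decision among the hypotheses $H_a:(\xvec,y)\sim f(\xvec,y-a)$.

\subsection{Example - periodic bounds}
\label{sec:periodic}
Let $K$ be bounded, and let $\Lambda$ be a full-rank lattice such that the sets $K+l$, $l\in\Lambda$, are disjoint. For finite $F\subset\Lambda$, the weight $w=\one_F/|F|$ is admissible, since
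\[
\int\max_{a\in F}q(y-a)\ud y\geq\sum_{a\in F}\int_{K+a}q(y-a)\ud y=|F|\int_Kq(z)\ud z .
\]
Let $F$ run through growing cubes in lattice coordinates. For summable $c_l\geq0$, the quantity $|F|^{-1}\sum_l\max_{a\in F}c_{l-a}$ is at most $\sum_lc_l$ and tends to $\max_lc_l$. By dominated convergence, $B_w$ tends to
\begin{equation}
\label{periodic}
1-\E\left[\int_V\max_{l\in\Lambda}f_{\theta|\xvec}(y+l|\xvec)\ud y\right],
\end{equation}
where $V$ is the Voronoi cell of $\Lambda$. For $\Lambda=h\mathbb Z$, this is the tightest bound of \cite{RT}.

For a standard Gaussian posterior, (\ref{periodic}) equals $1-\int_V\phi$. On the other hand,
\[
\int_{K+t}\phi(z)\ud z=\int_V\sum_{l\in\Lambda}\one_{K+t}(y+l)\,\phi(y+l)\ud y,
\]
and the sum has at most one nonzero term. For $y$ in the interior of $V$, it equals $\phi(y)$ only if that term is $l=0$. Thus (\ref{periodic}) is exact only if $K$ is a translate of $V$, up to a null set. In particular, no lattice gives an exact bound for a disc.

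\section{An exact member of the class for every convex body}
\label{sec:tight}
Let $K$ be a convex body and first take $J=I$. The supremum in (\ref{Gamma}) is attained, and $K$ may be translated so that it is attained at $t=0$. Differentiation in $t$ gives $\int_Kz\phi(z)\ud z=0$. Therefore, the pdf
\begin{equation}
\label{nu}
\nu\define\frac{\one_K\,\phi}{\Gamma_I(K)}
\end{equation}
has zero mean. As recalled in Appendix A, there is then a smooth convex function $\psi$ on $\R^d$ such that $e^{-\psi}$ is a pdf and $\nabla\psi$ transports it to $\nu$:
\begin{equation}
\label{push}
\int b(\nabla\psi(y))\,e^{-\psi(y)}\ud y=\int b(z)\,\nu(z)\ud z\qquad\text{for all Borel }b\geq0 .
\end{equation}
One says that $\nu$ is the moment measure of $\psi$. The differential form of (\ref{push}) is the Monge-Amp\`ere equation $\nu(\nabla\psi)\det\nabla^2\psi=e^{-\psi}$. Define
\begin{equation}
\label{weight}
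w_{K,I}(a)\define\Gamma_I(K)\inf_{z\in\R^d}\frac{e^{-\psi(a+z)}}{\phi(z)},
\end{equation}
and, for $J\succ0$, let $w_{K,J}(a)\define w_{J^{1/2}K,I}(J^{1/2}a)$.

\begin{theorem}
\label{th:exact}
For every convex body $K\subset\R^d$ and every $J\succ0$, the weight $w=w_{K,J}$ is admissible for $K$ and
\[
\Psi_w(\phi_J)=\Gamma_J(K).
\]
Thus, $B_w$ equals the minimum $K$-outage error probability whenever the posterior is Gaussian with covariance $J^{-1}$. In addition, $w$ is log-concave and the sets $\{w\geq u\}$, $u>0$, are compact.
\end{theorem}
{\em Proof:} See Appendix A.

The function $\psi$ is rarely explicit, but the bounds below use only its existence.

\section{Closed-form lower bounds on outage error probability and distortion measures}
\label{sec:closed}
\subsection{Models driven by Gaussian noise}
The main result is stated for a model that allows feedback and nonlinear dynamics. Let the coordinates of $(\xvec,\theta)$ be arranged in blocks $z_1,\ldots,z_m$, each of which is a subvector of $\xvec$ or of $\theta$, such that
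\begin{equation}
\label{chain}
z_k=s_k(z_1,\ldots,z_{k-1})+{\bf n}_k,\qquad {\bf n}_k\sim{\cal N}(0,R_k),\quad R_k\succ0 .
\end{equation}
The functions $s_k$ are measurable and the vectors ${\bf n}_k$ are independent. The normalized innovations, regarded as functions of $(\xvec,\theta)$, are
\[
\xi_k(\xvec,\theta)\define R_k^{-1/2}\left(z_k-s_k(z_1,\ldots,z_{k-1})\right).
\]
It is assumed that there are matrices $J_k\succeq0$ such that
\begin{equation}
\label{chainlip}
|\xi_k(\xvec,\theta)-\xi_k(\xvec,\theta')|\leq|\theta-\theta'|_{J_k},\quad\forall\xvec,\theta,\theta',\qquad\text{and}\qquad J\define\sum_{k=1}^mJ_k\succ0 .
\end{equation}
The basic model (\ref{basic})-(\ref{lip}) is the case $z_1=\theta$, $z_2=\xvec$, with $J=J_P+J_D$.

\begin{theorem}
\label{th:main}
Under (\ref{chain}) and (\ref{chainlip}), every estimator and every convex Borel set $K\subset\R^d$ satisfy
\begin{equation}
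\label{main}
P_K(\hat\theta)\geq1-\Gamma_J(K).
\end{equation}
If $K$ is a convex body, then $P_K(\hat\theta)\geq B_{w_{K,J}}\geq1-\Gamma_J(K)$.
\end{theorem}
{\em Proof:} See Appendix B.

\subsection{Distortion measures and deterministic parameters}
\begin{corollary}
\label{cor:dist}
Let $D:\R^d\to[0,\infty)$ be an even Borel function with convex sublevel sets. Under the assumptions of Theorem \ref{th:main}, every estimator satisfies
\[
\Pr\left(D(\theta-\hat\theta)>u\right)\geq\Pr\left(D(Z_J)>u\right),\qquad\forall u\geq0,
\]
and therefore $\E[D(\theta-\hat\theta)]\geq\E[D(Z_J)]$.
\end{corollary}
{\em Proof:} Apply (\ref{main}) to the symmetric convex set $\{D\leq u\}$, and integrate over $u$. \hfill$\blacksquare$

In particular, every quantile of every norm of the error is at least its Gaussian value. The distortion measure need not be convex, and may be bounded or discontinuous.

\begin{corollary}
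Let $\xvec=s(\theta)+{\bf n}$ with deterministic $\theta$, and let (\ref{lip}) hold with $J_D\succ0$. Then every estimator, biased or not, and every convex Borel set $K$ satisfy
\[
\sup_{\theta\in\R^d}{\Pr}_\theta\left(\theta-\hat\theta\notin K\right)\geq1-\Gamma_{J_D}(K).
\]
\end{corollary}
{\em Proof:} Apply (\ref{main}) with $J_P=\epsilon I$. As $\epsilon\to0$, $\phi_{J_D+\epsilon I}\to\phi_{J_D}$ in $L^1$. \hfill$\blacksquare$

\section{Properties of the bounds}
\label{sec:prop}
\subsection{Relation to the BCRB}
If the Fisher information in (\ref{basic}) is constant and equal to $J_D$, then $J$ is the Bayesian information matrix. In this case, Corollary \ref{cor:dist} with $D(z)=(v^Tz)^2$ is the BCRB.

The BCRB depends on the model only through the distribution of the score $\nabla_\theta\log f(\xvec,\theta)$. No bound of that kind can yield (\ref{main}) when $d\geq2$. To see this, let $x$ have the chi distribution with $d$ degrees of freedom, and let
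\[
f_{\theta|x}(\theta|x)=\frac{x^d\,e^{-x|\theta|}}{d!\,v_d},
\]
where $v_d$ is the volume of the unit ball. The score is $-x\theta/|\theta|$. Its distribution is exactly ${\cal N}(0,I)$, as in a linear Gaussian model with $J=I$. However, the error of the estimator $\hat\theta=0$ has a continuous pdf whose value at the origin is
\[
\frac{\E[x^d]}{d!\,v_d}=\frac12\left(\frac2\pi\right)^{d/2}=2^{d-1}\phi(0).
\]
Thus, small balls receive nearly $2^{d-1}$ times their Gaussian probability.

\subsection{Tightness}
In (\ref{basic}), the linear signal $s(\theta)=J_D^{1/2}\theta$ gives a Gaussian posterior with covariance $J^{-1}$. Hence, for every $d$, $J_P$, $J_D$ and convex $K$, the number $1-\Gamma_J(K)$ is exactly the infimum of the outage error probability over all estimators and all signals satisfying (\ref{lip}).

The closed form has two limitations. First, like the BCRB, it does not reflect distant ambiguities of the signal, and so it does not predict the threshold SNR. Second, it uses a uniform bound on the Fisher information rather than its average. The second restriction can be localized. If (\ref{lip}) holds only on a closed convex set $\Theta$, with $J_D\succ0$, then
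\[
P_K(\hat\theta)\geq1-\Gamma_J(K)-\Pr(\theta\notin\Theta).
\]
Indeed, the composition of $s$ with the $|\cdot|_{J_D}$-projection onto $\Theta$ satisfies (\ref{lip}) everywhere, and it produces the same observation when $\theta\in\Theta$.

\subsection{Dependence on the likelihood ratio function}
For an arbitrary model with $f>0$, consider the joint likelihood ratio $L_v\define f(\xvec,\theta+v)/f(\xvec,\theta)$. Its moments alone yield an outage bound for every convex region, with a loss that does not depend on the dimension.

\begin{theorem}
\label{th:general}
There is a universal constant $C$ with the following property. If $J\succ0$ and
\begin{equation}
\label{moments}
\E\left[L_v^\lambda\right]\leq\exp\left(\frac{\lambda(\lambda-1)}2\,|v|_J^2\right),\qquad\forall v\in\R^d,~\lambda\geq1,
\end{equation}
then every estimator and every convex Borel set $K\subset\R^d$ satisfy
\[
P_K(\hat\theta)\geq1-\Gamma_{CJ}(K).
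\]
\end{theorem}
{\em Proof:} See Appendix C.

The linear Gaussian model satisfies (\ref{moments}) with equality. The condition is stronger than the Kullback-Leibler condition of \cite{PZ}. In return, the conclusion controls all probabilities, including those arbitrarily close to $0$ or $1$.

Condition (\ref{moments}) is often easy to verify. If $\E[L]=1$ and $|\log L|\leq\delta$, then convexity of $u\mapsto u^\lambda$ gives the known estimate \cite{BS}
\[
\E\left[L^\lambda\right]\leq\frac{\cosh((\lambda-\frac12)\delta)}{\cosh(\delta/2)}\leq e^{\lambda(\lambda-1)\delta^2/2}.
\]
Consider a Gaussian prior and conditionally independent samples, where the $k$th log-likelihood is $1$-Lipschitz with respect to $|\cdot|_{J_k}$. Then (\ref{moments}) holds with $J=J_P+\sum_kJ_k$. This covers Lipschitz signals in Laplace, logistic or Cauchy noise, as well as logistic regression. By the same estimate, the pdf $\frac12e^{-|\theta|}$, with no observation, satisfies (\ref{moments}) with $J=1$. Small intervals then show that necessarily $C\geq\pi/2$.

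\section{Examples}
\label{sec:ex}
\subsection{Example 1}
Let the prior be Gaussian and
\[
x_k=A_k\,e^{iu_k^T\theta}+n_k,\qquad k=1,\ldots,N,
\]
where $A_k\in\mathbb C$ and $u_k\in\R^d$ are known, and the noise is white circular Gaussian with variance $\sigma^2$. This model includes joint frequency and phase estimation, multicarrier delay-Doppler estimation, and estimation of direction cosines by a planar array. Its Fisher information is constant, and (\ref{main}) holds with the Bayesian information matrix
\[
J=J_P+\frac2{\sigma^2}\sum_{k=1}^N|A_k|^2u_ku_k^T .
\]
Let $\varepsilon\in\R^2$ consist of two coordinates of the error, the others being nuisance parameters. Let $\sigma_1^2,\sigma_2^2$ be the eigenvalues of the corresponding block of $J^{-1}$. Corollary \ref{cor:dist} and polar coordinates give
\[
\Pr(|\varepsilon|>r)\geq\frac1{2\pi}\int_0^{2\pi}\exp\left(-\frac{r^2}{2(\sigma_1^2\cos^2t+\sigma_2^2\sin^2t)}\right)\ud t,\qquad\forall r>0 .
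\]
Thus, the circular error probable computed from the BCRB matrix is a lower bound for every estimator, at every SNR and for every $N$.

\subsection{Example 2}
Consider the scalar tracking model
\[
\theta_k=\rho\,\theta_{k-1}+\eta_k,\qquad x_k=H_k(\theta_k,x_1,\ldots,x_{k-1})+n_k,\qquad k=1,\ldots,d,
\]
with $\theta_0=0$ and independent standard normal $\eta_k,n_k$. The sensing functions $H_k$ may be selected adaptively, and are $b$-Lipschitz in $\theta_k$. Condition (\ref{chainlip}) holds with
\[
|v|_J^2=\sum_{k=1}^d\left[(v_k-\rho v_{k-1})^2+b^2v_k^2\right],\qquad v_0=0,
\]
which is the posterior precision of the linear system with $H_k=b\theta_k$. Taking $K$ to be a box shows that no tracker remains inside given gates at all $d$ instants with higher probability than the Kalman smoother does in that linear system.

\subsection{Example 3}
This example shows that convexity cannot be omitted from Theorem \ref{th:main}. In (\ref{basic}), let $d=1$, $\theta\sim{\cal N}(0,16)$ and $s(\theta)=\frac14(\cos\theta,\sin\theta)^T$, so that $J=\frac18$. Let $K=\{u:\cos u>0\}$, and let $\hat\theta$ be the polar angle of $\xvec$. Then $\theta-\hat\theta\in K$ exactly when $\xvec^Ts(\theta)>0$, and
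\[
\Pr(\theta-\hat\theta\in K)=\int_{-\infty}^{1/4}\phi(z)\ud z>0.59 .
\]
On the other hand, the Fourier series of $\one_K$ gives
\[
\Gamma_J(K)\leq\frac12+\frac2\pi\sum_{k=1,3,5,\ldots}\frac{e^{-4k^2}}{k}<0.52 .
\]
Consequently, this error is not distributed as the sum of $Z_J$ and an independent variable. The convolution structure that underlies the asymptotic theory fails at finite SNR, although its consequence for convex regions holds.

\section{Conclusion}
\label{sec:conc}
A class of lower bounds on the outage error probability of vector parameters was introduced. For Gaussian posteriors it contains an exact bound for every convex body. It was deduced that, in Gaussian noise and under a uniform bound on the Fisher information, the Gaussian outage prediction is a sharp lower bound for all convex regions and all SNRs. Under moment bounds on the likelihood ratio, the same holds for arbitrary models up to a universal factor in the information matrix. The best value of this factor was not determined.

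\section*{Appendix A. Proof of Theorem \ref{th:exact}}
A linear change of variables reduces the claim to $J=I$. Let $K$ be translated as in Section \ref{sec:tight}, and write $\Gamma=\Gamma_I(K)$. Two published results are used.

{\em Moment measures} (\cite{BB,CEK}; see \cite[Sec. 1 and Th. 1.1]{Klartag}). Let $\nu=e^{-g}\one_K$ be a zero-mean pdf, where $K$ is a convex body and $g$ is convex, smooth, and bounded on $K$ together with each of its derivatives. Then there is a smooth convex $\psi:\R^d\to\R$ that satisfies (\ref{push}), and $\Delta\psi\leq2\sup_{z\in K}|z|^2$ everywhere.

{\em Caffarelli's contraction theorem} (\cite{Caff}; see also \cite{FGP}). Let $e^{-U}$ be a pdf on $\R^d$ with finite second moments and $\nabla^2U\preceq\beta I$, $\beta>0$. Let $\nu$ be a compactly supported pdf such that $\nu/\phi$ is log-concave. Then the gradient of a convex function that transports $e^{-U}$ to $\nu$, which is unique almost everywhere, has a $\sqrt\beta$-Lipschitz version.

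The first result applies to (\ref{nu}). Since $\psi$ is convex and $e^{-\psi}$ is integrable, $\psi$ grows at least linearly at infinity, and $\beta\define\sup_y\|\nabla^2\psi(y)\|$ lies in $(0,\infty)$. The second result, with $U=\psi$, gives $\beta\leq\sqrt\beta$. Therefore,
\begin{equation}
\label{hess}
0\preceq\nabla^2\psi\preceq I .
\end{equation}
This estimate is due to Klartag \cite[Rem. 3.5]{Klartag}; see also \cite[Cor. 2.4]{Fathi}.

Substituting $y'=a+z$ in (\ref{weight}) gives
\begin{equation}
\label{weight2}
w(a)=\Gamma\inf_{y'}\frac{e^{-\psi(y')}}{\phi(y'-a)} .
\end{equation}
Hence $w(a)\phi(y-a)\leq\Gamma e^{-\psi(y)}$ for all $a$ and $y$, and so $\Psi_w(\phi)\leq\Gamma$.

Now fix $y$ and let $a=y-\nabla\psi(y)$. By (\ref{hess}), the function $y'\mapsto\frac12|y'-a|^2-\psi(y')$ is convex. Its gradient vanishes at $y'=y$, so the infimum in (\ref{weight2}) is attained there:
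\[
w\left(y-\nabla\psi(y)\right)=\Gamma\,\frac{e^{-\psi(y)}}{\phi(\nabla\psi(y))} .
\]
Using this choice of $a$ in the definition of $\Psi_w$, and then (\ref{push}) with $b=q/\phi$, one obtains
\[
\Psi_w(q)\geq\Gamma\int\frac{q(\nabla\psi(y))}{\phi(\nabla\psi(y))}\,e^{-\psi(y)}\ud y
=\Gamma\int\frac{q(z)}{\phi(z)}\,\nu(z)\ud z=\int_Kq(z)\ud z .
\]
Thus $w$ is admissible. The choice $q=\phi$ gives $\Psi_w(\phi)\geq\Gamma$, so equality holds. The statement about $B_w$ follows from the translation invariance of $\Psi_w$.

Finally, (\ref{weight}) is an infimum of continuous log-concave functions of $a$, so $w$ is log-concave and upper semicontinuous. The choice $z=0$ gives $w\leq\Gamma e^{-\psi}/\phi(0)$, which tends to zero at infinity. Hence the sets $\{w\geq u\}$, $u>0$, are compact. \hfill$\blacksquare$

\section*{Appendix B. Proof of Theorem \ref{th:main}}
The following comparison is known. The equal-weight case is \cite[Th. 4.1]{Mourtada}, and the weighted case is the monotonicity of the H\"usler-Reiss family \cite{CS}. A proof is included for completeness.

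\begin{lemma}
\label{lem:slepian}
Let $c_1,\ldots,c_M\geq0$. Let $u_1,\ldots,u_M$ and $v_1,\ldots,v_M$ be points in two Euclidean spaces, with $|u_i-u_j|\leq|v_i-v_j|$ for all $i,j$. Then
\[
\int\max_ic_i\,\phi(y-u_i)\ud y\leq\int\max_ic_i\,\phi(y-v_i)\ud y .
\]
\end{lemma}
{\em Proof:} Indices with $c_i=0$ can be discarded. For $t\in[0,1]$, let $X(t)$ be a centered Gaussian vector with covariance $\Sigma_{ij}(t)=(1-t)u_i^Tu_j+t\,v_i^Tv_j$, and let
\[
Y_i(t)=c_i\exp\left(X_i(t)-\tfrac12\Sigma_{ii}(t)\right).
\]
The two integrals are $\E[\max_iY_i(0)]$ and $\E[\max_iY_i(1)]$. For $p>1$, let $F(Y)=(\sum_iY_i^p)^{1/p}$. The Gaussian interpolation formula gives
\[
\frac{\rm d}{{\rm d}t}\E[F(Y(t))]=\frac12\sum_{i,j}\dot\Sigma_{ij}\,Q_{ij},\qquad Q_{ij}\define\E\left[Y_iY_j\,\partial_i\partial_jF(Y)\right].
\]
Here the first-order terms are cancelled by the derivative of $-\Sigma_{ii}/2$, and all integrands are bounded by constant multiples of $F(Y)$. Since $F$ is homogeneous of degree one, the rows of the symmetric matrix $Q$ sum to zero. Direct differentiation shows that $Q_{ij}\leq0$ for $i\neq j$. Therefore, the derivative equals
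\[
-\frac14\sum_{i\neq j}\left(|v_i-v_j|^2-|u_i-u_j|^2\right)Q_{ij}\geq0 .
\]
Letting $p\to\infty$ proves the lemma. \hfill$\blacksquare$

It is now shown that, under (\ref{chain}) and (\ref{chainlip}), every weight $w$ satisfies
\begin{equation}
\label{dom}
\iint\sup_aw(a)\,f(\xvec,y-a)\ud y\ud\xvec\leq\Psi_w(\phi_J).
\end{equation}
By monotone convergence, it suffices to let $a$ range over a finite set on the left-hand side. Arrange $(\xvec,y)$ in blocks $\zeta_1,\ldots,\zeta_m$ in the same way as $(\xvec,\theta)$. Then
\[
f(\xvec,y-a)=\prod_{k=1}^m(\det R_k)^{-1/2}\,\phi\left(R_k^{-1/2}\zeta_k-u_k(a)\right),
\]
where $u_k(a)\define R_k^{-1/2}\zeta_k-\xi_k(\xvec,y-a)$ depends only on $a$ and $\zeta_1,\ldots,\zeta_{k-1}$. By (\ref{chainlip}),
\[
|u_k(a)-u_k(a')|\leq|J_k^{1/2}a-J_k^{1/2}a'| .
\]

The variable $\zeta_m$ occurs only in the last factor. Fix all the other variables, absorb the other factors into the weights, and apply Lemma \ref{lem:slepian} to the integral over $\zeta_m$. The integral does not decrease when the last factor is replaced by $\phi(\eta_m-J_m^{1/2}a)$, with a new integration variable $\eta_m\in\R^d$. After this replacement, $\zeta_{m-1}$ occurs only in factor $m-1$, and the step can be repeated. After $m$ steps one obtains the upper bound
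\[
\int\max_aw(a)\prod_{k=1}^m\phi\left(\eta_k-J_k^{1/2}a\right)\ud\eta_1\cdots\ud\eta_m .
\]
The stacked vectors $(J_k^{1/2}a)_{k=1}^m$ have the same mutual distances as the vectors $J^{1/2}a$. By Lemma \ref{lem:slepian}, the last integral equals $\int\max_aw(a)\phi(\eta-J^{1/2}a)\ud\eta$. The substitution $\eta=J^{1/2}y$ shows that this is at most $\Psi_w(\phi_J)$, which proves (\ref{dom}).

For a convex body $K$ and $w=w_{K,J}$, Theorem \ref{th:class}, inequality (\ref{dom}) and Theorem \ref{th:exact} give
\[
P_K(\hat\theta)\geq B_w\geq1-\Psi_w(\phi_J)=1-\Gamma_J(K).
\]
Now let $K$ be any convex Borel set. Its boundary is Lebesgue-null and the error has a pdf, so $K$ may be replaced by its interior. If the interior is empty, then $P_K(\hat\theta)=1$. Otherwise it is an increasing union of convex bodies $K_n$, and $\Pr(\theta-\hat\theta\in K_n)\leq\Gamma_J(K_n)\leq\Gamma_J(K)$. Letting $n\to\infty$ gives (\ref{main}). \hfill$\blacksquare$

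\section*{Appendix C. Proof of Theorem \ref{th:general}}
By a linear change of variables, assume that $J=I$. As at the end of Appendix B, it suffices to consider a convex body $K$.

A family $\{p_a\}_{a\in\R^n}$ of positive pdfs on a common measure space, pointwise continuous in $a$, is called {\em regular} if
\begin{equation}
\label{regular}
\int p_a^\lambda\,p_b^{1-\lambda}\leq e^{\lambda(\lambda-1)|a-b|^2/2},\qquad\forall a,b\in\R^n,~\lambda\geq1 .
\end{equation}
By (\ref{moments}), the family $p_a(\xvec,y)=f(\xvec,y-a)$ is regular. So is the product of $k$ copies of it, indexed by $\R^{kd}$. For a regular family and a bounded set $A\subset\R^n$, let
\[
S(A)=\int\sup_{a\in A}p_a,\qquad S_0(A)=\int\sup_{a\in A}\phi(y-a)\ud y,\qquad\omega(A)=\E\left[\sup_{a\in A}G^Ta\right],
\]
where $G\sim{\cal N}(0,I)$. The closed ball of radius $r$ about $a$ is denoted by ${\cal B}(a,r)$. All constants $C_i$ are universal.

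The majorizing measure theorem \cite{Talagrand} is used in the following form. Every finite nonempty $T\subset\R^n$ has subsets $T_k$, $k\geq0$, with $|T_k|\leq2^{2^k}$ and
\begin{equation}
\label{mmt}
\max_{a\in T}\sum_{k\geq0}2^{k/2}\,{\rm dist}(a,T_k)\leq C_0\,\omega(T).
\end{equation}

{\em Step 1: a local estimate.} There is $C_1\geq1$ such that, for all $r>0$ and $\kappa\geq1$,
\begin{equation}
\label{local}
o\in T\subset{\cal B}(o,r),\quad\omega(T)\leq\kappa r^2\quad\Longrightarrow\quad S(T)\leq e^{C_1(\kappa r^2+1)} .
\end{equation}

It suffices to treat finite $T$. Let $X_a=\log(p_a/p_o)$, and take probabilities under $p_o$, so that $S(T)=\E[\max_{a\in T}e^{X_a}]$. For $a,b\in T$ and $\lambda\geq\frac12$, the Cauchy-Schwarz inequality under $p_b$ and (\ref{regular}) give
\[
\E\left[e^{\lambda(X_a-X_b)}\right]=\int\left(\frac{p_a}{p_b}\right)^\lambda\frac{p_o}{p_b}\,p_b\leq e^{\lambda^2|a-b|^2+r^2/2} .
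\]
For $a\neq b$ and $u\geq2r$, the choice $\lambda=u/(2|a-b|)\geq\frac12$ yields
\begin{equation}
\label{tail}
\Pr\left(X_a-X_b>u|a-b|\right)\leq e^{-u^2/4+r^2/2}\leq e^{-u^2/8} .
\end{equation}

Let $\pi_ka$ be a point of $T_k$ nearest to $a$. By (\ref{mmt}), $\pi_ka=a$ for large $k$. Let $m$ be the least integer with $2^m\geq\kappa r^2+1$, and fix $t\geq0$. For each $k>m$, apply (\ref{tail}) with $u=4(2^{k/2}+t)$ to all pairs in $T_k\times T_{k-1}$. The union of these events has probability at most
\[
\sum_{k\geq1}2^{2^{k+1}}e^{-2^{k+1}-2t^2}\leq e^{-2t^2} .
\]
Outside this union, (\ref{mmt}) implies that every $a\in T$ satisfies
\begin{align*}
X_a-X_{\pi_ma}&\leq4\sum_{k>m}(2^{k/2}+t)\,|\pi_ka-\pi_{k-1}a|\\
&\leq C_2\kappa r^2\left(1+t2^{-m/2}\right)\leq C_2\left(\kappa r^2+t\sqrt\kappa\,r\right).
\end{align*}
Integrating this tail bound shows that $R=\max_{a\in T}(X_a-X_{\pi_ma})$ satisfies $\E[e^{2R}]\leq2e^{(2C_2+C_2^2)\kappa r^2}$. In addition, (\ref{regular}) gives $\E[\max_{b\in T_m}e^{2X_b}]\leq2^{2^m}e^{r^2}$, where $2^m\leq2(\kappa r^2+1)$. The Cauchy-Schwarz inequality now proves (\ref{local}).

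{\em Step 2: convex sets of hypotheses.} There are universal constants $c$ and $C_3$ such that
\begin{equation}
\label{sets}
S(A)\leq C_3\,S_0(cA)\qquad\text{for every compact convex }A\subset\R^n .
\end{equation}
The argument follows the description of $S_0$ by covering numbers and local Gaussian widths in \cite[Th. 4.2]{Mourtada}.

If $A$ is a single point, then $S(A)=S_0(cA)=1$. Otherwise, set $\kappa=8C_1$, $c=16\kappa$ and
\[
\Omega(r)=\sup_{a\in A}\omega\left(A\cap{\cal B}(a,r)\right).
\]
The function $\Omega$ is positive and non-decreasing, and $\Omega(r)/r$ is non-increasing because $A$ is convex. Thus $\Omega(r)/r^2$ is continuous and decreases from $\infty$ to $0$. Choose $r$ such that $\Omega(r)=\kappa r^2$. Let $a_1,\ldots,a_N$ be a maximal subset of $A$ with mutual distances at least $r$. The balls ${\cal B}(a_i,r)$ cover $A$, so (\ref{local}) gives
\begin{equation}
\label{upper}
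S(A)\leq Ne^{C_1(\kappa r^2+1)} .
\end{equation}

Choose $a^*\in A$ such that $T=(A-a^*)\cap{\cal B}(0,r)$ has $\omega(T)\geq\frac34\kappa r^2$, and let $m_i=\frac c2(a_i+a^*)$. By convexity, $m_i+\kappa T\subset cA$. Let $V_i$ be the set of points strictly closer to $m_i$ than to any other $m_j$. These sets are disjoint, and hence
\begin{equation}
\label{cells}
S_0(cA)\geq\sum_{i=1}^N\E\left[\one_{\{m_i+G\in V_i\}}\exp\left(\kappa\sup_{b\in T}G^Tb-\frac{\kappa^2r^2}2\right)\right].
\end{equation}

Fix $i$. The supremum of $G^Tb$ over $b\in(A-a_i)\cap{\cal B}(0,r)$ is non-negative and has mean at most $\kappa r^2$. By Markov's inequality, it is smaller than $cr^2/4$ with probability at least $\frac34$. For $j\neq i$ and $v=a_j-a_i$, the point $rv/|v|$ belongs to that set. Thus, on this event,
\[
G^Tv<\frac c4\,r|v|\leq\frac c4\,|v|^2\qquad\text{for all }j\neq i,
\]
which means that $m_i+G\in V_i$.

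The variable $\sup_{b\in T}G^Tb$ is an $r$-Lipschitz function of $G$, so its variance is at most $r^2$ by the Gaussian Poincar\'e inequality. By Chebyshev's inequality, it is at least $\frac34\kappa r^2-2r$ with probability at least $\frac34$. The two events occur together with probability at least $\frac12$, and (\ref{cells}) gives
\[
S_0(cA)\geq\frac N2\,e^{\kappa^2r^2/4-2\kappa r}\geq\frac N2\,e^{\kappa^2r^2/8-8}=\frac N2\,e^{C_1\kappa r^2-8} .
\]
Together with (\ref{upper}), this proves (\ref{sets}) with $C_3=2e^{C_1+8}$.

{\em Step 3: log-concave weights and removal of the factor $C_3$.} Let $p_a(\xvec,y)=f(\xvec,y-a)$ and $w=w_{K,c^2I}$. It is claimed that
\begin{equation}
\label{final}
\int\sup_aw(a)\,p_a\leq\int\sup_aw(a)\,\phi(y-ca)\ud y=\Psi_w(\phi_{c^2I}).
\end{equation}
Both sides are homogeneous in $w$, so $w$ may be rescaled to have maximum $1$. For positive integers $M$ and $k$, let $w_M=w\one_{\{w\geq e^{-M}\}}$, and let $W(a_1,\ldots,a_k)=\prod_{i=1}^kw_M(a_i)$ on $\R^{kd}$. By Theorem \ref{th:exact}, the sets $A_j=\{W\geq e^{-j}\}$, $j=1,\ldots,kM$, are compact and convex. They satisfy
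\[
e^{-j}\one_{A_j}\leq W\leq\max_{1\leq l\leq kM}e^{1-l}\one_{A_l} .
\]
Applying (\ref{sets}) to the product family gives
\[
\left(\int\sup_aw_M(a)\,p_a\right)^k\leq\sum_{j=1}^{kM}e^{1-j}S(A_j)\leq eC_3\sum_{j=1}^{kM}e^{-j}S_0(cA_j)\leq eC_3kM\,\Psi_w(\phi_{c^2I})^k .
\]
Taking $k$th roots, letting $k\to\infty$, and then letting $M\to\infty$ proves (\ref{final}).

Finally, Theorem \ref{th:class}, inequality (\ref{final}) and Theorem \ref{th:exact} give
\[
P_K(\hat\theta)\geq1-\Psi_{w_{K,c^2I}}(\phi_{c^2I})=1-\Gamma_{c^2I}(K),
\]
which is the assertion with $C=c^2$. \hfill$\blacksquare$

\end{document}
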